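# The Best Constant in Rate-Distortion Bounds on Bayes Risk for Categorical and Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nokleby, Beirami and Calderbank asked whether a better prior can make their rate-distortion bound reach the minimax $L_1$ risk, asymptotically $\sqrt{2(M-1)/(\pi n)}$, of learning an $M$-ary distribution from $n$ samples. We show that the answer is no for every fixed $M\ge2$. This holds even if the prior depends on $n$ and both the rate-distortion function and the mutual information are evaluated exactly. For $M=2$ and every $M\ge10$ we find the best attainable constant in closed form. We also solve the corresponding problem for the Gaussian location model with $\ell_p^p$ loss and $1\le p\le2$. There, in every dimension, no prior of finite variance beats the flat limit. For every $p>2$ an oscillating prior does beat it. The upper bounds rest on a comparison of test channels in the Fourier domain, and on a differential inequality in the signal-to-noise ratio.

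## I. Introduction

An estimator cannot carry more information about a parameter than its training data do. Its Bayes risk is therefore at least the distortion at which the rate-distortion function of the prior falls to the mutual information between parameter and data. Every prior yields a minimax lower bound in this way, so the strength of the method is a supremum over priors.

Nokleby, Beirami and Calderbank [1] developed this method for supervised learning. For a categorical distribution on $M$ symbols they report the asymptotic $L_1$ bound $\sqrt{\pi(M-1)/(2en)}$. The minimax risk, found by Kamath et al. [2], is asymptotically $\sqrt{2(M-1)/(\pi n)}$. The two constants are $0.7602$ and $0.7979$, and [1, Section V-A] leaves open whether optimizing the prior removes the difference.

Later work shows that rate-distortion bounds have the right order in various models [3], [4]. For the Gaussian location model, the standard calculation uses a wide Gaussian prior and the Shannon lower bound [5, Ch. 30]. These results say what particular priors achieve. To limit all priors, one needs an *upper* bound on the rate-distortion function of an arbitrary source in terms of the information in the data. The classical upper bound adds noise matched to the loss [6], which is Laplace noise for $L_1$, whereas sampling noise is asymptotically Gaussian. The reverse Shannon bounds of Marsiglietti and Kostina [7] require log-concavity and lose an additive constant. We know of no earlier ceiling on the method in these models other than the minimax risk itself.

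In this paper we answer the question of [1] in the negative for every $M$, and we find the exact ceiling for $M=2$ and $M\ge10$. A special case of our main inequality is easy to state. If $U$ is any random vector in $\mathbb R^d$ with finite variance and $G$ is an independent standard Gaussian vector, then the rate-distortion function of $U$ under $\ell_1$ distortion satisfies
$$R_U\Big(d\sqrt{\pi/(2e)}\Big)\le I(U;U+G).$$
The constant is optimal. The Gaussian channel itself has distortion $d\sqrt{2/\pi}$, so every source admits a strictly more accurate test channel with no more information.

The proof has two parts. When the rate-distortion curve is steep, we use the source distribution as a codebook and compare kernels through their Fourier transforms. This extends the expected-likelihood-kernel bound on mixture entropy [8], [9] by means of the Schur test. When the curve is shallow, the I-MMSE identity [10] shows that a violation would grow as noise is added, until it contradicts the steep case. The inequality extends to $\ell_p^p$ loss for $1\le p\le2$ and fails for $p>2$. Barnes, Dytso, Liu and Poor [11] found the same threshold for a different question, the linearity of Bayes estimators. Our counterexample borrows their idea of modulating a prior by a cosine.

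Section II defines the bound, and Section III treats Gaussian noise. Section IV passes to categorical samples, and Section V works through examples, including $p>2$. The longer proofs are in the appendices.

**Notation.** Logarithms are natural, $h$ is differential entropy, and $\hat K(\omega)=\int K(x)e^{i\langle\omega,x\rangle}dx$. An independent copy of $U$ is written $U'$, and $E'$ averages over it. We put $H=\{x\in\mathbb R^M:\sum_ix_i=0\}$ and $u=(1/M,\dots,1/M)$. The function
$$k(x)=x-1-\log x$$
is nonnegative and decreases on $(0,1]$.

## II. Problem Statement

Let $V$ be either $\mathbb R^M$ or $H$, and let $d=\dim V$. On $H$, densities refer to Lebesgue measure in the first $d=M-1$ coordinates. Fix $1\le p<\infty$. A *source* is a random vector $U$ in $V$, or in a translate of $V$, with a finite moment of order $\max\{2,p\}$. Reproductions $\hat U$ take values in the same space.

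**Definition 1.** The rate-distortion function and its Lagrangian are
$$R_U(D)=\inf_{E\|U-\hat U\|_p^p\le D}I(U;\hat U),\qquad F_U(\lambda)=\inf_{\hat U}\big\{I(U;\hat U)+\lambda E\|U-\hat U\|_p^p\big\}.$$
For an observation $Y$, the *rate-distortion bound* is
$$B(U;Y)=\inf\{D\ge0:R_U(D)\le I(U;Y)\}.$$

This is the strongest conclusion that can be drawn from [1, Lemma 1]. It can only increase when $Y$ is degraded. We write
$$A_\lambda=\int_Ve^{-\lambda\|x\|_p^p}dx=A_1\lambda^{-d/p},$$
and we use the following standard facts.

**Lemma 1.** If $I(U;Y)<\infty$, then
$$B(U;Y)=\sup_{\lambda>0}\frac{[F_U(\lambda)-I(U;Y)]^+}{\lambda}.\tag{1}$$
Moreover,
$$-\log\sup_yEe^{-\lambda\|U-y\|_p^p}\ \le\ F_U(\lambda)\ \le\ -E\log E'e^{-\lambda\|U-U'\|_p^p}.\tag{2}$$
If $h(U)$ is finite, then $F_U(\lambda)\ge h(U)-\log A_\lambda$.

See Appendix D for the proof.

In the categorical problem, $\theta$ is a probability vector on $M$ symbols with prior $q$, and $Z^n$ consists of $n$ independent draws from $\theta$. We take $p=1$ and write
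$$\mathcal B_n(q)=B(\theta;Z^n).$$
Requiring reproductions to be probability vectors does not change $\mathcal B_n(q)$. Indeed, one can raise the negative coordinates of a reproduction to zero and remove the same mass from its positive coordinates. This does not increase its $\ell_1$ distance to any probability vector.

## III. Main Results

### A. A comparison of test channels

**Lemma 2.** Let $\varphi$ and $\tilde\varphi$ be centered nondegenerate Gaussian densities on $V$, and let $G\sim\varphi$ be independent of the source $U$. Suppose that $K$ is continuous and even, and that for some $C>0$,
$$0<K(x)\le e^{-\lambda\|x\|_p^p}\quad\text{for all }x,\qquad \hat K\ge C\,\big(\hat{\tilde\varphi}\big)^2 .$$
Then
$$F_U(\lambda)-I(U;U+G)\le h(G)+2\,\mathrm{KL}(\varphi\|\tilde\varphi)-\log C.$$

The proof is in Appendix D. The right side does not depend on the source. When $\tilde\varphi=\varphi$ and $C=A_\lambda$ are admissible, increasingly flat sources attain it in the limit.

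### B. Bounds for isotropic noise

Let $G$ be standard Gaussian on $V$. Define $\lambda_*$ and $\Delta$ by
$$\log A_{\lambda_*}+\frac dp=h(G),\qquad \Delta=\frac d{p\lambda_*}.\tag{3}$$
Thus $\Delta$ is the least value of $E\|N\|_p^p$ among vectors $N$ with the entropy of $G$. Gibbs' inequality gives $h(G)\le\log A_{\lambda_*}+\lambda_*E\|G\|_p^p$, so
$$\Delta\le E\|G\|_p^p,\quad\text{with strict inequality unless }p=2.\tag{4}$$

**Theorem 1.** Let $1\le p\le2$, and let $V$ be $\mathbb R^M$ or $H$. Then
$$\sup_UB(U;U+G)=\Delta,$$
where the supremum is over all sources independent of $G$. For $V=\mathbb R^d$,
$$\Delta=d\left(\frac{\sqrt{2\pi e}}{2\,\Gamma(1+1/p)\,(pe)^{1/p}}\right)^p.$$

The proof is in Appendix A. The value $\Delta$ is the limit of the Shannon lower bound for flat priors. The theorem says that discrete priors, dependent coordinates and exact evaluation of $R_U$ cannot improve on it.

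### C. Bounds for multinomial noise

Now take $V=H$ and $p=1$. For a probability vector $t$ with positive entries, let $G_t$ be centered Gaussian with covariance $\mathrm{diag}(t)-tt^T$. Define
$$\kappa_M=2d\sqrt{\frac{2\pi}e}\left[M^{M/2}\binom{2d}d\right]^{-1/d},\qquad d=M-1,\tag{5}$$
and
$$b_M(t)=\min\Big\{\kappa_M\sqrt{M\max_it_i},\ \ \sqrt{2/\pi}\sum_i\sqrt{t_i(1-t_i)}\Big\}.$$

**Theorem 2.** Let $U$ be a source independent of $G_t$.

1. For every $M\ge2$, $B(U;U+G_t)\le b_M(t)$. Also $\kappa_M<\sqrt{2d/\pi}$.
2. If $M=2$ or $M\ge10$, then $B(U;U+G_t)\le\kappa_M$.

The proof is in Appendix B. The constant $\kappa_M$ is the value given by Theorem 1 at $t=u$. Part 2 needs a further argument, because for $M\ge3$ the covariance at $u$ does not dominate all the others.

## IV. Sample Complexity Bounds

Asymptotic expansions of $I(\theta;Z^n)$ for a fixed smooth prior do not suffice here. The prior may be singular, may change with $n$, and may approach the boundary of the simplex. The next result is uniform over all priors.

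**Theorem 3.** Fix $M$, and let $b\ge0$ be continuous on the simplex. Suppose that $B(U;U+G_t)\le b(t)$ for every interior $t$ and every source $U$ independent of $G_t$. Then
$$\limsup_{n\to\infty}\ \sup_q\ \big\{\sqrt n\,\mathcal B_n(q)-E_q\,b(\theta)\big\}\le0.$$

Together with Theorem 2, this answers the question of [1].

**Theorem 4.** Fix $M\ge2$.

1. No sequence of priors attains the minimax constant:
$$\limsup_{n\to\infty}\sqrt n\,\sup_q\mathcal B_n(q)<\sqrt{2(M-1)/\pi}.$$
2. If $q_n$ converges weakly to the point mass at $u$, then $\limsup_n\sqrt n\,\mathcal B_n(q_n)\le\kappa_M$. For $q_n=\mathrm{Dir}(\alpha_n,\dots,\alpha_n)$ with $\alpha_n\to\infty$ and $\alpha_n/n\to0$, the limit is $\kappa_M$.
3. If $M=2$ or $M\ge10$, then
$$\lim_{n\to\infty}\sqrt n\,\sup_q\mathcal B_n(q)=\kappa_M.$$

Both theorems are proved in Appendix C. In the cases of part 3, as the target risk tends to zero, the method certifies a fraction $\pi\kappa_M^2/(2d)$ of the true sample complexity and no more.

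## V. Case Studies

### A. Categorical distribution

Formula (5) gives the following values. The minimax constant on the same scale is $0.7979$.

| $M$ | $2$ | $10$ | $\to\infty$ |
|---|---|---|---|
| $\kappa_M/\sqrt{M-1}$ | $\sqrt{\pi/(2e)}\approx0.7602$ | $0.7652$ | $\sqrt{\pi/(2e)}$ |

The constant reported in [1] is thus the exact ceiling for binary alphabets and in the limit of large alphabets. In both cases the certified fraction of the sample complexity is $\pi^2/(4e)\approx0.908$. At $M=10$ the constant can be raised slightly. The derivation in [1] uses a Dirichlet parameter with a zero entry; our lower bound is proved separately, with proper priors.

### B. Gaussian location with $p>2$

**Theorem 5.** Let $2<p<\infty$ and $V=\mathbb R^d$. Some bounded source satisfies $B(U;U+G)>\Delta$.

*Proof.* First take $d=1$, and put $K(x)=e^{-\lambda_*|x|^p}$. If $\hat K$ had no real zero, it would be positive, and $K$ would be a characteristic function. Since $1-K(x)=o(x^2)$, the corresponding law would be a point mass, which is impossible. So $\hat K(\omega)=0$ for some $\omega>0$.

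For $T$ a multiple of $2\pi/\omega$, give $U$ the density $(1+\cos\omega x)/(2T)$ on $[-T,T]$. Extending the integral to the whole line gives $EK(U-y)\le A_{\lambda_*}/(2T)$ for every $y$. By (2),
$$F_U(\lambda_*)\ge\log(2T)-\log A_{\lambda_*}.$$

Let $Y=U+G$ and $\rho=e^{-\omega^2/2}$. Modulo $2\pi/\omega$, the density of $Y$ is proportional to $1+\rho\cos\omega y$. Hence $\eta=E\log(1+\rho\cos\omega Y)$ is positive and does not depend on $T$.

Bound $h(Y)$ by its cross-entropy against the density proportional to $1+\rho\cos\omega y$ on $[-T,T]$ and to $e^{T-|y|}$ outside. The normalizer is $2T+2$. Both $P(|Y|>T)$ and $E(|Y|-T)^+$ are $O(1/T)$, so
$$h(Y)\le\log(2T)-\eta+O(1/T).$$
By (3), $F_U(\lambda_*)-I(U;Y)\ge1/p+\eta-O(1/T)$, and (1) gives the claim for large $T$.

For general $d$, take independent coordinates. The mutual information and the left side of (2) are then additive. ∎

## VI. Conclusion

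No choice of prior lets the rate-distortion bound attain the minimax $L_1$ constant for a categorical distribution. For $M=2$ and $M\ge10$ the best constant is $\kappa_M$. For $3\le M\le9$ we have proved a strict gap for all priors, but optimality of $\kappa_M$ only among priors that concentrate at the uniform distribution. In the Gaussian location model with $1\le p<\infty$, the flat limit is optimal exactly when $p\le2$.

## Appendix A: Proof of Theorem 1

**Lower bound.** Let $U$ be isotropic Gaussian with variance tending to infinity. By Lemma 1 and (3),
$$F_U(\lambda_*)-I(U;U+G)\ge h(U)-h(U+G)+d/p\longrightarrow d/p.$$
Now apply (1). On $\mathbb R^d$, the formula for $\Delta$ follows from $A_1=(2\Gamma(1+1/p))^d$.

**Upper bound.** Fix $U$ and $\lambda=\mu\lambda_*$ with $\mu>0$. Put
$$s=\frac2p\in[1,2],\qquad a=\frac Md\Big(\frac\Delta M\Big)^s,\qquad w(\gamma)=\frac pd\Big[F_U(\lambda)-I(U;U+G/\sqrt\gamma)\Big].$$
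By (1), it suffices to prove $w(1)\le\mu$. Jensen's inequality gives, for any random vector $X$ in $\mathbb R^M$,
$$E\|X\|_p^p\le M\big(E\|X\|_2^2/M\big)^{1/s}.\tag{6}$$
Applying this to $G$ and using (4) shows that $a\le1$.

*Step 1: steep slopes.* Let $K(x)=e^{-\lambda\|x\|_p^p}$, and let $N$ have density $K/A_\lambda$ on $V$. Its coordinates are identically distributed, symmetric and log-concave, with $E|N_i|^p=\Delta/(M\mu)$.

A nonnegative log-concave variable has second moment at most twice its squared mean [12]. Hence $EN_i^2\le2(\Delta/(M\mu))^s$. By symmetry the covariance of $N$ is a multiple of the identity on $V$, and that multiple is at most $2a\mu^{-s}$.

Since $p\le2$, the scalar function $e^{-\lambda|x|^p}$ is completely monotone in $x^2$. By Bernstein's theorem, applied in each coordinate, $N$ is a mixture of centered Gaussians. Jensen's inequality over the mixture gives
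$$\hat K(\omega)\ge A_\lambda\exp(-a\mu^{-s}\|\omega\|_2^2),\qquad\omega\in V.$$
Lemma 2, with $\tilde\varphi=\varphi$ the density of $G/\sqrt\gamma$, therefore gives
$$w(\gamma)\le1+\log\mu-\frac1s\log\gamma\qquad\text{for }0<\gamma\le\gamma_0:=\mu^s/a.\tag{7}$$
If $\gamma_0\ge1$, then $w(1)\le1+\log\mu\le\mu$, as required.

*Step 2: shallow slopes.* Suppose that $\gamma_0<1$ and $w(1)>\mu$. Let $m(\gamma)$ be the minimum mean squared error of $U$ given $U+G/\sqrt\gamma$. The I-MMSE identity [10] states that
$$\frac{d}{d\gamma}I(U;U+G/\sqrt\gamma)=\frac{m(\gamma)}2.$$
Thus $-w'=m/(sd)$, and $w>0$ on $(0,1]$.

Use the conditional mean as a reproduction. By (6), $w\le(\mu M/\Delta)(m/M)^{1/s}$. Consequently
$$-w'\ge\frac as\Big(\frac w\mu\Big)^s.$$
Let $\Lambda(x)=\int_1^xy^{-s}dy$. Integrating from $\gamma_0$ to $1$ gives
$$\Lambda(w(\gamma_0))>\Lambda(\mu)+\frac{a\mu^{-s}-1}s\ge\frac{\Lambda(a)}s.\tag{8}$$
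For the last inequality, the middle expression is minimized at $\mu=a$, and $a^{1-s}-1=(1-s)\Lambda(a)$.

Put $\ell=-\log a\ge0$. By (7), $0<w(\gamma_0)\le1-\ell/s$. For $0\le x<s$ we have $(1-x/s)^{-s}\ge e^x\ge e^{(s-1)x}$, and so
$$-s\,\Lambda(1-\ell/s)=\int_0^\ell(1-x/s)^{-s}dx\ge\int_0^\ell e^{(s-1)x}dx=-\Lambda(a).$$
Hence $\Lambda(w(\gamma_0))\le\Lambda(a)/s$, which contradicts (8). ∎

## Appendix B: Proof of Theorem 2

**Preliminaries.** For $v\in(0,\infty)^M$, write $|v|=\sum_iv_i$. Let $\varphi_v$ be the density on $H$ proportional to $\exp(-\sum_ix_i^2/(2v_i))$. Its covariance is $\mathrm{diag}(v)-vv^T/|v|$, and its entropy is
$$\frac d2\log(2\pi e)+\frac12\sum_i\log v_i-\frac12\log|v|.$$
In particular $G_t\sim\varphi_t$. Direct calculation and the inequality $\sum_ia_i^2/v_i\ge|a|^2/|v|$ give
$$\begin{aligned}2\,\mathrm{KL}(\varphi_a\|\varphi_v)&=\sum_i\log\frac{v_i}{a_i}-\log\frac{|v|}{|a|}+\sum_i\frac{a_i-a_i^2/|a|}{v_i}-d\\&\le\sum_ik(a_i/v_i)-k(|a|/|v|)\ \le\ \sum_ik(a_i/v_i).\end{aligned}\tag{9}$$

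The restriction to $H$ of a product $K(x)=\prod_iK_i(x_i)$ has transform
$$\hat K(\omega)=\frac1{2\pi}\int_{\mathbb R}\prod_i\hat K_i(\omega_i-\tau)\,d\tau.\tag{10}$$
The transform of $e^{-|x|}$ is $2/(1+\omega^2)$, and
$$J_M:=\int_{\mathbb R}(1+\tau^2)^{-M}d\tau=\pi4^{-d}\binom{2d}d.$$
So $A_1=2^{-d}\binom{2d}d$, and (5) is equivalent to
$$h(G_u)-\log A_1=d\big(1+\log(\kappa_M/d)\big).\tag{11}$$
Since $G_u$ has the law of $G/\sqrt M$, comparison with (3) shows that $\kappa_M=\Delta/\sqrt M$.

**Part 1, and the case $M=2$.** On $H$, the covariance of $G_t$ is at most $\max_it_i$ times the identity. Adding independent noise and applying Theorem 1 gives the first term of $b_M$. The reproduction $\hat U=U+G_t$ gives the second. By (4), $\kappa_M<E\|G_u\|_1=\sqrt{2d/\pi}$.

When $M=2$, the covariance of $G_t$ is at most that of $G_u$, which proves part 2 in that case. From now on, let $M\ge10$.

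**Step 1: a kernel adapted to $t$.** Fix $\lambda>0$. Multiplying source and noise by $\lambda$ makes the slope $1$ and the noise density $\varphi_a$, with $a_i=\lambda^2t_i$. Put
$$\beta=1-\frac1{2M},\qquad z_i=\sqrt{a_i/\beta}.$$
Choose $K_i$, $v_i$ and $c_i$ as follows.

| Range | $K_i(x)$ | $v_i$ | $c_i$ |
|---|---|---|---|
| $z_i\ge1$ | $e^{-\lvert x\rvert}$ | $\beta z_i^2$ | $0$ |
| $1/2<z_i<1$ | $e^{-\lvert x\rvert}$ | $\beta z_i$ | $k(z_i)$ |
| $z_i\le1/2$ | $e^{-v_i-x^2/(4v_i)}$ | $\beta z_i^2$ | $z_i^2-\log(\sqrt\pi z_i)$ |

In each row $K_i(x)\le e^{-|x|}$. Give $\tau$ the density $(1+\tau^2)^{-M}/J_M$. The ratios of successive $J_M$ show that $E(1+\tau^2)^{-1}=\beta$ and $E\tau^2=1/(2M-3)$. We claim that for every real $\omega$,
$$E\log\Big[\tfrac12(1+\tau^2)\hat K_i(\omega-\tau)\Big]\ge-v_i\omega^2-c_i.\tag{12}$$

In the first two rows, Jensen's inequality and the symmetry of $\tau$ bound the left side from below by $-\log(1+\beta\omega^2)$. The claim then follows from $\log(1+y)\le y$ in the first row and from $\log(1+y)\le z_iy+k(z_i)$ in the second.

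In the third row the left side equals
$$\tfrac12\log(\pi v_i)-v_i\omega^2-v_i(1+E\tau^2)+E\log(1+\tau^2).$$
Here $E\log(1+\tau^2)\ge-\log\beta$ by Jensen's inequality, and $v_i(1+E\tau^2)=z_i^2+z_i^2/(M(2M-3))$. The claim follows because
$$-\tfrac12\log\beta\ge\frac1{4M}\ge\frac{z_i^2}{M(2M-3)}.$$

Every frequency on $H$ has a representative $\omega\in\mathbb R^M$ with $\sum_iv_i\omega_i=0$. For this representative, $\hat\varphi_v(\omega)^2=\exp(-\sum_iv_i\omega_i^2)$. By (10), Jensen's inequality and (12),
$$\hat K(\omega)=A_1\,E\prod_i\Big[\tfrac12(1+\tau^2)\hat K_i(\omega_i-\tau)\Big]\ge A_1e^{-\sum_ic_i}\,\hat\varphi_v(\omega)^2.$$
Lemma 2 and (9) now give
$$F_U(\lambda)-I(U;U+G_t)\le h(\lambda G_t)-\log A_1+\sum_i\xi(z_i),\tag{13}$$
where $\xi(z)$ equals $0$, $2k(z)$ and $z^2-\log(\sqrt\pi z)$ in the three ranges.

**Step 2: removing the dependence on $t$.** We show that
$$\xi(z)\le\tfrac12k(z^2/X)\qquad\text{for all }z>0,\ X\ge6/5.\tag{14}$$
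This is trivial for $z\ge1$. For $z<1$ the right side increases with $X$, so take $X=6/5$.

For $z\le1/2$, (14) reads $7z^2/12\le\frac12\log(6\pi/(5e))$. The left side is below $0.146$ and the right side exceeds $0.163$.

On $[1/2,1]$ we have
$$\tfrac12k(5z^2/6)-2k(z)=\tfrac5{12}z^2-2z+\log z+\tfrac32+\tfrac12\log\tfrac65.$$
This function is concave there, and its endpoint values exceed $0.002$ and $0.007$. This proves (14).

The mean of the $z_i^2$ is $\zeta=\lambda^2/(M-\frac12)$, and
$$h(\lambda G_t)=h(\lambda G_u)+\tfrac12\sum_i\log(z_i^2/\zeta).$$
Take $X=\max\{\zeta,6/5\}$. By (14), the right side of (13) is at most
$$h(\lambda G_u)-\log A_1+\tfrac M2k(\zeta/X).$$
Put $r=\lambda^2/d$ and $c=\kappa_M^2/d$. For $M\ge10$ we have $M/(2d)\le5/9$ and $5\zeta/6\ge15r/19$. Using (11), we conclude that
$$\frac{F_U(\lambda)-I(U;U+G_t)}d\le1+\frac12\log(cr)+\frac59\,k\Big(\min\Big\{1,\frac{15r}{19}\Big\}\Big).\tag{15}$$
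Wallis' inequality $\binom{2d}d\ge4^d/\sqrt{\pi(d+1/2)}$ gives, for $d\ge9$,
$$c\le\frac\pi{2e}\cdot\frac d{d+1}\,\pi^{1/d}\le\frac\pi{2e}\exp\Big(\frac{0.145}d+\frac1{2d^2}\Big)<\frac35.$$
By (1), it remains to show that the left side of (15) is at most $\lambda\kappa_M/d=\sqrt{cr}$.

**Step 3: $r\ge4/5$.** We have $1+\frac12\log(cr)=\sqrt{cr}-k(\sqrt{cr})$, which settles $r\ge19/15$. On $[4/5,19/15]$, since $c<3/5$, it suffices that
$$\chi(r)=k\big(\sqrt{3r/5}\big)-\tfrac59k(15r/19)\ge0.$$
On this interval
$$r\chi'(r)=\tfrac12\big(\sqrt{3r/5}-1\big)+\tfrac59(1-15r/19)$$
is decreasing, so $\chi$ is concave in $\log r$. It is positive at $19/15$, and $\chi(4/5)>0.059-0.051>0$.

**Step 4: $r<4/5$.** Let $y(\gamma)=F_U(\lambda)-I(U;U+G_t/\sqrt\gamma)$, and suppose that $y(1)>\lambda\kappa_M$.

The vector $G_t$ is standard Gaussian for the norm $(\sum_ix_i^2/t_i)^{1/2}$ on $H$. This norm dominates $\|x\|_1$ by Cauchy–Schwarz. Let $m(\gamma)$ be the minimum mean squared error in this norm. As in Appendix A, $y'=-m/2$ and $0<y\le\lambda\sqrt m$ on $(0,1]$. Hence $(1/y)'\ge1/(2\lambda^2)$.

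At $\gamma_0=5r/4<1$ we obtain
$$\frac1{y(\gamma_0)}<\frac1{\lambda\kappa_M}-\frac1{2\lambda^2}+\frac5{8d}\le\frac1{2\kappa_M^2}+\frac5{8d}.$$
That is, $y(\gamma_0)/d>8c/(4+5c)$. On the other hand, (15) applies to the source $\sqrt{\gamma_0}\,U$ at slope $\lambda/\sqrt{\gamma_0}$, for which $r=4/5$. Therefore
$$\frac{8c}{4+5c}<1+\frac12\log\frac{4c}5+\frac59k\Big(\frac{12}{19}\Big).\tag{16}$$
The left side minus the right side decreases in $c$, because $32/(4+5c)^2\le2/(5c)<1/(2c)$. At $c=3/5$ the left side exceeds $0.685$ and the right side is below $0.684$. So (16) fails for every $c\le3/5$, a contradiction. ∎

## Appendix C: Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Write $I_n(q)=I(\theta;Z^n)$ and $F_{n,q}=F_{\sqrt n\theta}$. Let $\hat\theta$ be the empirical distribution.

*Step 1: the boundary.* Let $q^\delta$ be the law of $(1-\delta)\theta+\delta u$. Its samples can be simulated by replacing each $Z_i$ with a uniform symbol with probability $\delta$. Thus $I_n(q^\delta)\le I_n(q)$, and by scaling,
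$$\mathcal B_n(q^\delta)\ge(1-\delta)\mathcal B_n(q).$$
Also $E_{q^\delta}b-E_qb\to0$ uniformly in $q$ as $\delta\to0$. It therefore suffices to treat priors on a fixed compact subset $\mathcal C$ of the interior.

Fix $\varepsilon>0$. By (1), it suffices to prove that for all large $n$, all such $q$ and all $\lambda>0$,
$$F_{n,q}(\lambda)\le I_n(q)+\lambda(E_qb+2\varepsilon).\tag{17}$$

*Step 2: $\lambda\le\varepsilon$.* The bound of Haussler and Opper [13, Theorem 1], with exponent $1/2$, states that
$$I_n(q)\ge-E\log E'\Big(\sum_i\sqrt{\theta_i\theta_i'}\Big)^n.$$
With $x=\sqrt n\|\theta-\theta'\|_1$, the $n$th power is at most $e^{-x^2/8}\le e^{2\lambda^2-\lambda x}$. By (2), $F_{n,q}(\lambda)\le I_n(q)+2\lambda^2$, which gives (17).

*Step 3: local priors.* Fix $L_0$. We claim that for large $n$, every prior on $\mathcal C$ whose support has $\ell_1$ diameter at most $L_0/\sqrt n$ satisfies
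$$F_{n,q}(\lambda)\le I_n(q)+\lambda(E_qb+\varepsilon)\qquad\text{for all }\lambda\ge\varepsilon.\tag{18}$$
Otherwise, take violating pairs $(q_n,\lambda_n)$ along a subsequence, and points $t_n$ in the supports. After passing to a further subsequence, $t_n\to t\in\mathcal C$, and the bounded vectors $U_n=\sqrt n(\theta-t_n)$ converge in law to some $U$.

The central limit theorem holds uniformly on $\mathcal C$. So $(U_n,\sqrt n(\hat\theta-t_n))$ converges in law to $(U,U+G_t)$, with $G_t$ independent of $U$. Lower semicontinuity of mutual information gives
$$I(U;U+G_t)\le I_n(q_n)+o(1).$$
There are couplings with $E\|U_n-U\|_1=o(1)$. Composing them with test channels for $U$ yields
$$F_{U_n}(\lambda_n)\le F_U(\lambda_n)+\lambda_no(1)\le I_n(q_n)+o(1)+\lambda_n\big(b(t)+o(1)\big).$$
Since $\lambda_n\ge\varepsilon$ and $E_{q_n}b\to b(t)$, this contradicts the violation.

*Step 4: arbitrary priors.* Partition the first $d$ coordinates by a cubic grid of side $L/\sqrt n$. Let $T,\hat T\in\mathbb Z^d$ be the indices of the cells of $\theta$ and $\hat\theta$. Averaging over a uniform shift of the grid gives
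$$E\|T-\hat T\|_1=\frac{\sqrt n}L\sum_{j\le d}E|\theta_j-\hat\theta_j|\le\frac dL.$$
Fix a shift for which this bound holds. The maximum entropy of a vector in $\mathbb Z^d$ with mean $\ell_1$ norm at most $d/L$ tends to zero as $L\to\infty$. So we can choose $L$, depending only on $d$ and $\varepsilon$, such that the conditional Shannon entropy satisfies $\mathsf H(T\mid Z^n)\le\varepsilon^2$.

Use a separate test channel in each cell, and apply (18) with $L_0=2dL$. For $\lambda\ge\varepsilon$,
$$F_{n,q}(\lambda)\le\mathsf H(T)+I(\theta;Z^n\mid T)+\lambda(E_qb+\varepsilon).$$
The first two terms sum to $I_n(q)+\mathsf H(T\mid Z^n)\le I_n(q)+\lambda\varepsilon$. This proves (17). ∎

*Proof of Theorem 4.* By strict concavity, the second term of $b_M(t)$ is less than $\sqrt{2d/\pi}$ unless $t=u$. At that point $b_M(u)=\kappa_M<\sqrt{2d/\pi}$. The maximum of the continuous function $b_M$ is therefore less than $\sqrt{2d/\pi}$.

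Theorem 3 with $b=b_M$ gives part 1 and the upper bound in part 2. With $b\equiv\kappa_M$, it gives the upper bound in part 3.

For the lower bounds, use the Dirichlet priors of part 2. The posterior is $\mathrm{Dir}(g)$, with $g_i\ge\alpha_n$ and $g_0=\sum_ig_i=n+M\alpha_n$. By Stirling's formula its entropy is
$$\frac d2\log\frac{2\pi e}{g_0}+\frac12\sum_i\log\frac{g_i}{g_0}+O(1/\alpha_n).$$
Since $g_i/g_0=E[\theta_i\mid Z^n]$, Jensen's inequality gives $E\log(g_i/g_0)\ge E\log\theta_i\to-\log M$. Hence
$$h(\theta\mid Z^n)\ge h(G_u)-\tfrac d2\log n-o(1).$$
Take $\lambda=d\sqrt n/\kappa_M$. By Lemma 1 and (11),
$$F_\theta(\lambda)-I_n(q_n)\ge h(\theta\mid Z^n)-\log A_\lambda\ge d-o(1).$$
Now (1) gives $\sqrt n\,\mathcal B_n(q_n)\ge\kappa_M-o(1)$. ∎

## Appendix D: Proofs of Lemmas

*Proof of Lemma 1.* Let $b$ be the right side of (1). If $R_U(D)\le I(U;Y)$, then $F_U(\lambda)\le I(U;Y)+\lambda D$ for all $\lambda$, so $b\le D$.

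Conversely, let $D>b$. The function $R_U$ is convex, nonincreasing and finite on $(0,\infty)$, so it has a subgradient $-\lambda\le0$ at $D$. If $\lambda=0$, then $R_U(D)=0$. Otherwise $R_U(D)=F_U(\lambda)-\lambda D\le I(U;Y)$. This proves (1).

The lower bound in (2) is the Donsker–Varadhan inequality for the function $-\lambda\|U-\hat U\|_p^p$. For the upper bound, use the channel proportional to $e^{-\lambda\|U-y\|_p^p}P_U(dy)$, and bound its mutual information by its average divergence from $P_U$.

The last assertion follows from $h(U\mid\hat U)\le h(U-\hat U)\le\log A_\lambda+\lambda E\|U-\hat U\|_p^p$. ∎

*Proof of Lemma 2.* After a translation, $U$ lies in $V$. For $\varepsilon>0$, put
$$a(x)=\varepsilon+EK(x-U),\qquad \nu(dx)=a(x)^{-1/2}P_U(dx).$$
The arithmetic-geometric mean inequality and the symmetry of $K$ give
$$\iint K(x-x')\,\nu(dx)\,\nu(dx')\le E\,\frac{K(U-U')}{a(U)}\le1.$$
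The function $K$ is bounded, continuous and integrable with $\hat K\ge0$, so Fourier inversion applies to it. The hypothesis on $\hat K$ and Plancherel's theorem then give $C\|\nu*\tilde\varphi\|_{L^2}^2\le1$.

Let $f$ be the density of $U+G$. By the Cauchy–Schwarz and Jensen inequalities,
$$\begin{aligned}C^{-1/2}\ge\int(\nu*\tilde\varphi)\sqrt f&=E\left[\sqrt{\frac{f(U+G)}{a(U)}}\ \frac{\tilde\varphi(G)}{\varphi(G)}\right]\\&\ge\exp\Big(-\tfrac12h(U+G)-\tfrac12E\log a(U)-\mathrm{KL}(\varphi\|\tilde\varphi)\Big).\end{aligned}$$
Let $\varepsilon\downarrow0$. Monotone convergence gives
$$-E\log E'K(U-U')\le h(U+G)+2\,\mathrm{KL}(\varphi\|\tilde\varphi)-\log C.$$
By (2), the left side is at least $F_U(\lambda)$. Finally, $h(U+G)=I(U;U+G)+h(G)$. ∎

## References

[1] M. Nokleby, A. Beirami and R. Calderbank, "Rate-distortion bounds on Bayes risk in supervised learning," arXiv preprint, 2016.

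[2] S. Kamath, A. Orlitsky, D. Pichapati and A. T. Suresh, "On learning distributions from their samples," *COLT*, 2015.

[3] H. Hafez-Kolahi, B. Moniri, S. Kasaei and M. Soleymani Baghshah, "Rate-distortion analysis of minimum excess risk in Bayesian learning," *ICML*, 2021.

[4] M. Nokleby and A. Beirami, "Information-theoretic Bayes risk lower bounds for realizable models," arXiv:2111.04579.

[5] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*, Cambridge University Press, 2025.

[6] T. Linder and R. Zamir, "On the asymptotic tightness of the Shannon lower bound," *IEEE Trans. Inf. Theory*, 1994.

[7] A. Marsiglietti and V. Kostina, "A lower bound on the differential entropy of log-concave random vectors with applications," *Entropy*, 2018.

[8] M. F. Huber, T. Bailey, H. Durrant-Whyte and U. D. Hanebeck, "On entropy approximation for Gaussian mixture random vectors," *IEEE MFI*, 2008.

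[9] A. Kolchinsky and B. D. Tracey, "Estimating mixture entropy with pairwise distances," *Entropy*, 2017.

[10] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[11] L. P. Barnes, A. Dytso, J. Liu and H. V. Poor, "$L^1$ estimation: On the optimality of linear estimators," arXiv:2309.09129.

[12] S. Karlin, F. Proschan and R. E. Barlow, "Moment inequalities of Pólya frequency functions," *Pacific J. Math.*, 1961.

[13] D. Haussler and M. Opper, "Mutual information, metric entropy and cumulative relative entropy risk," *Ann. Statist.*, 1997.
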